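# PriceAUC: Decoupling Shared-Budget Attacks on AUC to Any Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

AUC is a standard metric for long-tail data. Its pairwise form obstructs adversarial training, because the best perturbation of one example can depend on all the others. This happens when examples share a perturbation budget, as in Wasserstein-robust AUC. We determine the cost of removing this dependence.

Our setting has binary labels and a scalar score. It allows any model, transport cost and class ratio, and any bounded monotone pairwise loss, including the exact AUC loss. The attack algorithms assume finitely many score levels and an oracle for the cheapest attack on one example against a thresholded model.

We first give an exact instance-wise formulation of the worst-case risk. We then construct, with high probability, a feasible attack within $\epsilon$ of the optimum that perturbs each example separately. It is built from $O(\epsilon^{-2})$ examples per class in time $2^{O(1/\epsilon)}$, up to logarithmic factors in the confidence and the number of levels. The sample size is optimal. The exponent is optimal under the Gap Exponential Time Hypothesis, even for one-dimensional inputs. We also obtain a relative-error approximation scheme and, for smooth losses and models, a convergence guarantee for mini-batch training on the unrelaxed objective.

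## 1. Introduction

Adversarial training alternates between attacking a model and updating it (Madry et al., 2018). For accuracy, each example can be attacked separately. On long-tail data one usually prefers AUC, which compares every positive example with every negative one. Hou et al. (2022) introduced adversarial AUC optimization and identified its central difficulty: generating one adversarial example appears to require a scan of the whole dataset. Their method, AdAUC, avoids the scan by using the square loss and a concavity regularizer.

The difficulty depends on the threat model. If every example has its own perturbation ball and the loss is monotone, the attacker simply lowers each positive score and raises each negative score (see Yang et al., 2023). This fails when examples share a budget, for instance when only a fraction of them may be changed or when their average displacement is bounded. The benefit of moving a positive example then depends on which negatives are moved, and conversely. The attack becomes a nonconcave bilinear program over the entire dataset. Dai et al. (2023) study this setting and replace its square-loss version by a tractable surrogate. This leaves the following question.

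*Can the coupled attack on AUC itself be carried out one example at a time, to any accuracy and without a full scan?*

We show that it can, given an ordinary minimum-cost attack on thresholded classifiers and scores with $Q$ possible values (Assumption 1). Each class receives a *price function*, which states the reward for reaching each score. Every example then trades this reward against its own cost. Write $R^*$ for the worst-case risk under a bounded monotone loss. Our contributions are as follows.

First, we express $R^*$ exactly as a max-min problem with an instance-wise objective (Proposition 1). No surrogate loss or regularizer is needed.

Second, we show that it suffices to examine $2^{O(1/\epsilon)}$ price functions, regardless of $Q$ and the dataset size. This gives additive error $\epsilon$ in near-linear time. It also gives a $(1-\epsilon)$-approximation in polynomial time, for fixed $\epsilon$, whenever $R^*$ is at least inverse polynomial (Theorem 1).

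Third, we show that a batch of $M$ examples per class determines $R^*$ within $O(M^{-1/2})$, with a universal constant (Theorem 2). A near-optimal attack on the whole dataset can be learned from $O(\epsilon^{-2})$ examples per class (Theorem 3). Under smoothness, mini-batch training approaches a stationary point of the true robust objective (Theorem 4).

Finally, we prove matching lower bounds (Theorem 5). The sample size cannot be improved. Computing the worst-case AUC is NP-hard even when the oracle is trivial. Under Gap-ETH, time $2^{o(1/\epsilon)}\mathrm{poly}(n)$ is impossible.

## 2. Related Work

### 2.1 AUC Optimization

Ying et al. (2016) rewrite the pairwise square loss as an instance-wise saddle point problem. Hou et al. (2022) use this identity for adversarial training, and Yang et al. (2023) show that score-based perturbations suffice for per-example balls under mild conditions.

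For Wasserstein uncertainty, Ma and Lejeune (2020) treat linear scores with the hinge loss, and Dai et al. (2023) treat deep models with the square loss. We know of no published approximation scheme for the exact worst-case AUC of a general model under a shared budget, nor of a tight complexity bound for it.

### 2.2 Adversarial Training

For instance-wise losses, a single multiplier removes a shared transport budget (Sinha et al., 2018; Blanchet and Murthy, 2019). We use this duality within each class. Devanur and Hayes (2009) learn dual prices from a sample in online allocation. Levy et al. (2020) bound the mini-batch bias of divergence-based robust objectives. Our convergence proof follows the Moreau envelope analysis of Davis and Drusvyatskiy (2019) and Jin et al. (2020).

### 2.3 Dense Bilinear Problems

Enumerating approximate strategies and then taking best responses is a standard method (Lipton et al., 2003; Aaronson et al., 2014). Applied directly, it would enumerate $Q^{O(1/\epsilon)}$ step functions here. We instead encode each step by its marginal gain and refine the encoding across scales. The counting is related to the profit guessing of Chekuri and Khanna (2005).

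Subsampling theorems for dense constraint satisfaction go back to Alon et al. (2003) and earlier work. The rate $O(\epsilon^{-2})$ was recently obtained for Max-Cut (Bender and Krauthgamer, 2026; He, 2026) and for constant alphabets (Bei and Wu, 2026). Our alphabet consists of all score levels and is unbounded, and our problem has a global budget. Remark 3 shows that Theorem 2 fails for general pairwise losses. Its proof uses repeated halving of a sample, in the spirit of Talagrand (1990).

## 3. Preliminaries

### 3.1 AUC Optimization Problem

The dataset has $n^+$ positive and $n^-$ negative examples. Put $n=n^++n^-$ and $p=n^+/n\in(0,1)$. We write $\mathbb E_+$ and $\mathbb E_-$ for averages over the two classes. A model $h$ assigns a real score to each input.

Throughout, $\ell(s,t)\in[0,1]$ is a **monotone loss**: it is nonincreasing in the positive score $s$ and nondecreasing in the negative score $t$. The exact AUC loss is
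$$\ell(s,t)=\mathbb I[s<t]+\tfrac12\mathbb I[s=t].$$
For scores in $[0,1]$, the rescaled square, hinge and logistic losses are also monotone. For score distributions $\mu,\nu$, we write $\ell(\mu,\nu)$ for the expected loss under $\mu\times\nu$.

### 3.2 Adversarial Training Framework

Fix a cost $d(x,x')\in[0,\infty]$ with $d(x,x)=0$, and a budget $\rho>0$. An **attack** assigns to each example $x_i$ a finitely supported distribution of perturbed inputs $x_i'$. It is **feasible** if
$$p\,\mathbb E_+d(x_i,x_i')+(1-p)\,\mathbb E_-d(x_j,x_j')\le\rho .$$
Its risk is $\mathbb E\,\ell(h(x_i'),h(x_j'))$, for an independent positive and negative example. Let $R^*$ be the supremum of the risk over feasible attacks.

This covers three familiar threat models.

- If $d$ is $0$ on an $\ell_\infty$ ball and $\infty$ outside it, we recover the model of Hou et al. (2022).
- If every nonzero perturbation in that ball costs $1$, at most a fraction $\rho$ of the data may be changed.
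- If $d=\|x-x'\|^k$, we obtain a label-preserving Wasserstein ball.

**Assumption 1.** The scores lie in a known ordered set of $Q$ levels, identified with $1,\dots,Q$. Given a positive example $x$ and a level $z$, an oracle returns a cheapest $x'$ with $h(x')\le z$ and its cost, or reports that no such $x'$ has finite cost. For a negative example, it does the same with $h(x')\ge z$.

**Remark 1.** The oracle is an accuracy-based attack on one example. It may itself be expensive for a deep network. Our results measure the additional cost of the coupling. The running times involve only $\log Q$, so the levels may be floating-point numbers.

Let $c_i(z)$ be the oracle's cost, multiplied by $p/\rho$ for positives and by $(1-p)/\rho$ for negatives. The target $Q$ is free for positives, and the target $1$ is free for negatives.

A **plan** assigns to each example a distribution over targets of finite cost. It is feasible if $\mathbb E_+c_i(z_i)+\mathbb E_-c_j(z_j)\le1$. Its risk is $\ell(\mu,\nu)$, where $\mu$ and $\nu$ are its two target distributions.

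By monotonicity, executing a plan with the oracle gives an attack of at least the same risk. Conversely, the scores reached by an attack form a plan of the same risk and no greater cost. Hence $R^*$ is the maximum risk of a feasible plan.

To **thin** a plan by $a\ge1$ is to follow it with probability $1/a$ for each example and to use the free target otherwise. This divides the cost by $a$. It retains at least a fraction $a^{-2}\ge1-2(a-1)$ of the risk.

## 4. Methodology

All proofs are in Appendix A. The constant $C$ and the constants in $O(\cdot)$ are universal.

### 4.1 Reformulation of the Optimization Problem

A **price** is a nonnegative function $v$ on the levels. It is nonincreasing for the positive class and nondecreasing for the negative class. For $\lambda\ge0$, the surplus of example $i$ is
$$\phi_i(v,\lambda)=\max_{z:\,c_i(z)<\infty}\{v(z)-\lambda c_i(z)\}\ \ge 0.$$

Let $U_\pm(v,b)$ be the largest value $\mathbb E_\pm v(z_i)$ of a plan for one class with cost at most $b$. We call a maximizer a **best response**. Linear programming duality gives
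$$U_\pm(v,b)=\min_{\lambda\ge0}\{\lambda b+\mathbb E_\pm\phi_i(v,\lambda)\}.\tag{1}$$
We also use a version in which extra budget can be bought:
$$V_\pm(v,b)=\max_{b'\ge b}\{U_\pm(v,b')-2(b'-b)\}=\min_{0\le\lambda\le2}\{\lambda b+\mathbb E_\pm\phi_i(v,\lambda)\}.\tag{2}$$

Distributions $\mu,\nu$ on the levels define the prices $v_\nu(s)=\ell(s,\nu)$ and $u_\mu(t)=\ell(\mu,t)$. For $b\in[0,1]$, put
$$\Psi(\mu,b)=\min_\nu\{V_+(v_\nu,b)+V_-(u_\mu,1-b)-\ell(\mu,\nu)\}.$$

**Proposition 1.** *Under Assumption 1, $R^*=\max_{\mu,b}\Psi(\mu,b)$. Equivalently,*
$$R^*=\max_{\mu,\,b\in[0,1]}\ \min_{\nu,\,\lambda_\pm\in[0,2]}\Big\{\mathbb E_+\phi_i(v_\nu,\lambda_+)+\mathbb E_-\phi_j(u_\mu,\lambda_-)+\lambda_+b+\lambda_-(1-b)-\ell(\mu,\nu)\Big\}.$$

The data now enter only through averages over single examples. The distributions $\mu,\nu$ play the role of the auxiliary scalars of Ying et al. (2016). The remaining difficulty is the outer maximization, which is not concave.

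### 4.2 Attack Strategy

Our main tool is Lemma 3. Given a budget $b$, an accuracy $\tau$ and a height bound $H$, it constructs a list $\mathcal L(b,\tau,H)$ of $(2H)^{O(1/\tau)}$ prices. Every price bounded by $H$ lies above a member of the list with almost the same best-response value, up to a cap of $1$. The list depends on neither the loss nor the negative examples.

**Algorithm 1 (PriceAUC).** The inputs are $\epsilon,\eta\in(0,1]$. Let $\tau$ be the largest power of two not exceeding $\epsilon/52$, and set $r=1$.

1. For each $b\in\{\tau,2\tau,\dots,1\}$ and each $w\in\mathcal L(b,\tau,1/r)$:
   - Compute a positive best response to $w$ with budget $b$. Let $\mu$ be its target distribution.
   - Round $u_\mu/r$ down to the heights $T_\tau$ of Lemma 3. Compute a negative best response to it with budget $1+\tau-b$.
   - Thin the combined plan by $1+\tau$.
2. If the best plan found has risk at least $r/4$, or if $r\le\eta$, return it. Otherwise halve $r$ and repeat.

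**Theorem 1.** *Under Assumption 1, put $\bar R=\max\{R^*,\eta\}$. Algorithm 1 returns a feasible plan of risk at least $R^*-\epsilon\bar R$. It uses*
$$(2/\bar R)^{O(1/\epsilon)}\;n\log(nQ)$$
*oracle calls, loss evaluations and arithmetic operations.*

**Remark 2.** Taking $\eta=1$ gives additive error $\epsilon$ in time $2^{O(1/\epsilon)}n\log(nQ)$. Taking $\eta$ inverse polynomial in $n$ gives a polynomial-time approximation scheme for instances with $R^*\ge\eta$. For the exact AUC loss, this includes every instance in which the attacker can misrank one whole pair.

### 4.3 Attacks without a Full Scan

A **batch** consists of $M$ independent uniform examples from each class. Let $\widehat R^*$ be its worst-case risk, with the same $p$, $d$ and $\rho$.

**Theorem 2.** *For every model, cost and monotone loss, and without Assumption 1,*
$$\mathbb E|\widehat R^*-R^*|\le C/\sqrt M .$$
*Moreover, for $\beta\in(0,1)$, we have $|\widehat R^*-R^*|\le C\sqrt{\log(2/\beta)/M}$ with probability at least $1-\beta$.*

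The bound does not depend on the input dimension, the model, the budget or the class ratio.

**Remark 3.** Monotonicity cannot be dropped. Let the scores encode strings in $\{0,1\}^k$, and let $\ell(s,t)=\mathbb I[s=t]$. Give each class one example for every pair $(a,e)\in[k]\times\{0,1\}$. That example can reach exactly the strings whose $a$-th bit is $e$, at no cost. Each string is available to half of a class, so $R^*\le1/2$. If $k\gg M^2$, the batch constraints are compatible with high probability, and then $\widehat R^*=1$.

A **local rule** is an attack that perturbs each example using only its own features, its label and fresh randomness.

**Theorem 3.** *Under Assumption 1, let $\epsilon,\beta\in(0,1)$. There is an algorithm that samples $M=O(\epsilon^{-2}\log(2/\beta))$ examples per class, uses $2^{O(1/\epsilon)}M\log(MQ)$ operations of the kinds in Theorem 1, and outputs a local rule. With probability at least $1-\beta$, the rule is feasible on the whole dataset and has risk at least $R^*-\epsilon$. Applying it to one example takes $O(1/\epsilon)$ oracle calls.*

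The rule respects the original budget, even if the costs are heavy-tailed.

### 4.4 Convergence Analysis

Now let $h_\theta$ be a real-valued model with $\theta\in\mathbb R^D$, and write $R^*(\theta)$ for its worst-case risk.

**Assumption 2.** For all inputs $x,x'$, the function $\theta\mapsto\ell(h_\theta(x),h_\theta(x'))$ is $G$-Lipschitz and has a $\Lambda$-Lipschitz gradient.

At step $t$, we draw a fresh batch and compute a feasible attack on it with risk at least $\widehat R^*(\theta_t)-\delta$. We freeze the perturbed inputs and their weights, and take a gradient step on their risk. Stationarity is measured through the Moreau envelope
$$\Phi(\theta)=\min_{\theta'}\{R^*(\theta')+\Lambda\|\theta'-\theta\|^2\}.$$

**Theorem 4.** *Under Assumption 2, with step size $1/(G\sqrt{\Lambda T})$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\Phi(\theta_t)\|^2\le4G\sqrt{\frac\Lambda T}+4\Lambda\Big(\delta+\frac{2C}{\sqrt M}\Big).$$

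**Remark 4.** Suppose the scores lie in $[0,1]$ and $\ell$ is Lipschitz. Then Algorithm 1 supplies the required batch attack, given the oracle for $h_\theta$ rounded to a sufficiently fine grid. No concavity in the input is assumed, and every term in the bound can be made arbitrarily small.

## 5. Lower Bounds

The Gap Exponential Time Hypothesis (Gap-ETH; Dinur, 2016; Manurangsi and Raghavendra, 2017) concerns 3-CNF formulas with $N$ variables and $O(N)$ clauses. It asserts that, for some $\gamma>0$, no $2^{o(N)}$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates a $\gamma$ fraction of the clauses. For randomized algorithms, we use its randomized version.

**Theorem 5.** *Consider the exact AUC loss.*

*(a) Let the inputs be real numbers, let $d(x,x')=|x-x'|$, and let $h$ be an explicitly given step function with $O(n)$ pieces. Computing $R^*$ is NP-hard. Approximating it within $\epsilon$ in time $\mathrm{poly}(n,1/\epsilon)$ is impossible unless $\mathrm P=\mathrm{NP}$. Under Gap-ETH, time $2^{o(1/\epsilon)}\mathrm{poly}(n)$ is also impossible. All numbers in the hard instances have $O(\log n)$ bits.*

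*(b) Let $\epsilon\le1/20$ and $\beta\le1/4$. Any sampling algorithm that outputs a feasible local rule of risk at least $R^*-\epsilon$ with probability $1-\beta$ needs, in the worst case, $\Omega(\epsilon^{-2}\log(1/\beta))$ examples from each class.*

In part (a), the oracle only has to scan the pieces of $h$. The hardness therefore comes entirely from the coupling between examples.

## 6. Conclusion

Given a minimum-cost attack on single examples, the shared-budget attack on binary AUC can be decoupled to any accuracy. It requires $\Theta(\epsilon^{-2})$ examples per class and, under Gap-ETH, time exponential in $\Theta(1/\epsilon)$. Neither cost depends on the dataset size or the class imbalance.

These results are theoretical, and the constant in our exponent is large. The time lower bound concerns the exact AUC loss with a Wasserstein budget. We leave open the complexity of the special case that only limits the fraction of perturbed examples.

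## Appendix A. Proofs of Main Results

Statements about one class are proved for the positives. Reversing the levels gives the negative case.

### A.1 Proof of Proposition 1

**Lemma 1.** *Fix $\mu$ and $b\in[0,1]$, and let $b_+\ge b$ and $b_-\ge1-b$. Suppose a negative plan has target distribution $\nu$ and cost at most $b_-$, and a positive plan has target distribution $\mu'$ and cost at most $b_+$. Assume that*
$$\ell(\mu,\nu)-2(b_--1+b)\ge V_-(u_\mu,1-b)-\gamma,$$
$$\ell(\mu',\nu)-2(b_+-b)\ge V_+(v_\nu,b)-\gamma.$$
*Then thinning by $a=b_++b_-$ gives a feasible plan of risk at least $\Psi(\mu,b)-2\gamma$.*

*Proof.* Add the two inequalities and subtract $\ell(\mu,\nu)$. This gives $\ell(\mu',\nu)-2(a-1)\ge\Psi(\mu,b)-2\gamma$. Since $\ell\le1$, thinning loses at most $2(a-1)$. ∎

Apply Lemma 1 with $\gamma=0$, choosing first the negative and then the positive plan to attain (2). This shows $\Psi(\mu,b)\le R^*$.

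Conversely, suppose a feasible plan has target distributions $\mu,\nu_0$ and spends $b$ on the positives. Then $V_+(v_\nu,b)\ge\ell(\mu,\nu)$ for every $\nu$, and $V_-(u_\mu,1-b)\ge\ell(\mu,\nu_0)$. Therefore
$$\Psi(\mu,b)\ge\ell(\mu,\nu_0).\tag{3}$$
An optimal plan now gives $\max\Psi=R^*$. Substituting (2) gives the second formula. ∎

### A.2 Technical Lemmas

**Lemma 2 (encoding by marginal gains).** *Fix $\lambda\ge0$, a price $w_0$, heights $p_1,\dots,p_m>0$, a unit $\delta>0$ and an integer $k\ge0$. Put $f(w)=\mathbb E_+\phi_i(w,\lambda)$. There is a list of at most $\binom{m+k}{m}$ prices with the following property. For every price $v\ge w_0$ with values in $\{0,p_1,\dots,p_m\}$, some listed $w$ satisfies*
$$w_0\le w\le v,\qquad f(w)\ge\min\{f(v)-m\delta,\ f(w_0)+k\delta\}.$$
*Every value of a listed price is a value of $w_0$ or one of the heights.*

*Proof.* Let $s_{a,z}=p_a\mathbb I[\,\cdot\le z]$, and write $\vee$ for the pointwise maximum. The surplus satisfies $\phi_i(w\vee w',\lambda)=\phi_i(w,\lambda)\vee\phi_i(w',\lambda)$. The gain from adding a step to $w$ is therefore
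$$g_w(a,z)=f(w\vee s_{a,z})-f(w)=\mathbb E_+\big(\phi_i(s_{a,z},\lambda)-\phi_i(w,\lambda)\big)_+ .$$
It is nondecreasing in $z$ and nonincreasing in $w$.

A *code* is a vector $(k_1,\dots,k_m)$ of nonnegative integers with sum at most $k$. There are $\binom{m+k}{m}$ codes. We decode one by processing $a=1,\dots,m$ in turn:

- If $k_a=0$, set $w_a=w_{a-1}$.
- Otherwise find the least $z$ with $g_{w_{a-1}}(a,z)\ge k_a\delta$, and set $w_a=w_{a-1}\vee s_{a,z}$. Discard the code if there is no such $z$.

The list consists of the resulting prices $w_m$.

Given $v$, let $z_a$ be the last level at which $v\ge p_a$, with $z_a=0$ if there is none. Then $v=\bigvee_as_{a,z_a}$. Choose successively
$$k_a=\min\Big\{\lfloor g_{w_{a-1}}(a,z_a)/\delta\rfloor,\ k-\sum_{a'<a}k_{a'}\Big\}.$$
Whenever the decoder adds a step, it chooses $z\le z_a$. Hence $w=w_m\le v$.

If $\sum_ak_a=k$, then $f(w)\ge f(w_0)+k\delta$. Otherwise every $k_a$ equals the floor above, so
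$$g_{w_a}(a,z_a)=g_{w_{a-1}}(a,z_a)-\big(f(w_a)-f(w_{a-1})\big)<\delta .$$
Bounding a maximum of nonnegative terms by their sum gives
$$f(v)-f(w)\le\sum_ag_w(a,z_a)\le m\delta .\qquad∎$$

**Lemma 3 (price list).** *Let $b>0$, $H=2^J$ and $\tau=2^{-L}$, where $J,L\ge0$ are integers. There is a list $\mathcal L(b,\tau,H)$ of $2^{O((J+1)/\tau)}$ prices such that, for every price $v\le H$, some listed $w\le v$ satisfies*
$$U_+(w,b)\ge\min\{1,U_+(v,b)\}-9\tau .$$

*Proof.* Abbreviate $U(w)=U_+(w,b)$. This function is positively homogeneous. After scaling $v$ down if necessary, we may assume that $y=U(v)\le1$.

Let $T_\tau$ consist of $0$, the multiples of $\tau$ in $(0,1]$, and the multiples of $2^j\tau$ in $(2^j,2^{j+1}]$ for $0\le j<J$. It has $m=(J+1)/\tau$ positive elements, and $T_{2\tau}\subset T_\tau$.

We argue by induction on $L$, with listed prices taking values in $T_\tau$. For $L=0$, the zero price suffices. For the induction step, take $w_0\le v$ from the previous list with $U(w_0)\ge y-18\tau$.

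Let $v'$ be $v$ rounded down to $T_\tau$. Then $w_0\le v'\le v$ and $v'\ge(1-\tau)v-\tau$. Consequently
$$y-2\tau\le U(v')\le y .$$

*Reduction to a grid of multipliers.* For a price $w\le v$, define the convex function
$$D_w(t)=t+\mathbb E_+\phi_i(w,t/b).$$
By (1), its minimum over $t\ge0$ is $U(w)\le1$. Since $D_w(t)\ge t$, the minimum is attained in $[0,1]$. Let $\Gamma=\{0,\tau,\dots,1\}$. Rounding the minimizer up gives
$$U(w)\le\min_\Gamma D_w\le U(w)+\tau .\tag{4}$$

*Four multipliers suffice.* Let $I=\{t\in\Gamma:D_{v'}(t)\le y+2\tau\}$. By convexity, $I$ is an interval of the grid. By (4), it contains a point $t_0$ with $D_{v'}(t_0)\le y+\tau$.

Select the one or two middle points of $I$, and the grid points immediately outside $I$ where they exist. At each of these at most four points $t$, apply Lemma 2 to $v'$. Use $\lambda=t/b$, $\delta=\tau/m$ and $k=19m$, and start from the current price.

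The current price always has $U\ge y-18\tau$, and each application can only increase it. The final price $w\le v'$ therefore satisfies, at every selected point,
$$D_w(t)\ge\min\{D_{v'}(t)-\tau,\ y+\tau\}.\tag{5}$$

At a selected point outside $I$, (5) gives $D_w(t)\ge y+\tau\ge D_w(t_0)$. By convexity, $D_w\ge y+\tau$ on all of $\Gamma\setminus I$.

At a middle point, (5) gives $D_w\ge y-3\tau$. Let $t\in I$ lie to the left of the lower middle point $t_1$. Then $t_1=\alpha t+(1-\alpha)\max I$ for some $\alpha\ge1/2$. Hence
$$y-3\tau\le\alpha D_w(t)+(1-\alpha)(y+2\tau),$$
which yields $D_w(t)\ge y-8\tau$. Points to the right of the upper middle point are symmetric. By (4), $U(w)\ge y-9\tau$.

*Counting.* The new list tries all choices of at most four grid points and their codes, starting from each member of the previous list. Its size grows by a factor of at most
$$\Big((1/\tau+1)\binom{20m}{m}\Big)^4=2^{O(m)}.$$
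The values of $m$ double from one stage to the next, so the final size is $2^{O((J+1)/\tau)}$. ∎

For the sampling results we use three standard facts (see van der Vaart and Wellner, 1996, for the first two).

- **Dudley's bound.** A centered process with sub-Gaussian increments in a metric has expected supremum at most $C\int_0^\infty\sqrt{\log N(r)}\,dr$, where $N(r)$ is the covering number.
- **Chains of sets.** For $M$ independent samples and a family of sets ordered by inclusion, the expected largest error of the empirical probabilities is at most $C/\sqrt M$.
- **Bounded differences.** If each of $M$ independent samples changes a statistic by at most $1/M$, the statistic exceeds its mean by $t$ with probability at most $e^{-2Mt^2}$.

Hats denote quantities computed on a sample.

**Lemma 4.** *Let $\Delta_\pm=\sup_{v,b}(\widehat V_\pm(v,b)-V_\pm(v,b))$, over prices $v\le1$ and $b\in[0,1]$. Then $\mathbb E\Delta_\pm\le C/\sqrt M$. Changing one sample changes $\Delta_\pm$ by at most $1/M$.*

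*Proof.* The last statement follows from (2), because $0\le\phi_i\le1$.

Draw an infinite sequence of examples. Let $P_N$ and $V^N$ be the empirical measure and the value (2) for its first $N$ terms. Let $\mathcal F$ consist of the functions $i\mapsto\phi_i(v,\lambda)$, where $v\le1$ and $\lambda$ attains the minimum defining $V^{2N}(v,b)$ for some $b\in[0,1]$. Then
$$\sup_{v,b}(V^N-V^{2N})\le\sup_{\phi\in\mathcal F}(P_N-P_{2N})\phi .\tag{6}$$

We cover $\mathcal F$ in $L^2(P_{2N})$. Fix an integer $m\ge1$ and make three changes.

1. Round $\lambda$ up to a multiple $\lambda'$ of $m^{-2}$. The surplus decreases pointwise. By optimality of $\lambda$, its mean decreases by at most $(\lambda'-\lambda)b\le m^{-2}$.
2. Round $v$ down to multiples of $1/m$. Each surplus changes by at most $1/m$.
3. Apply Lemma 2 under $P_{2N}$, with multiplier $\lambda'$, $w_0=0$, $\delta=m^{-3}$ and $k=m^3$. The surplus decreases pointwise, by at most $m^{-2}$ in mean.

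A function with values in $[0,1]$ and mean at most $m^{-2}$ has $L^2$ norm at most $1/m$. We have thus found a cover of radius $3/m$ and size at most
$$(2m^2+1)\binom{m+m^3}{m}=e^{O(m\log(2m))}.$$
Dudley's integral for $\mathcal F$ is therefore bounded by a universal constant.

Now swap samples $t$ and $N+t$ independently with probability $1/2$, for $t\le N$. This preserves the joint law of the samples and leaves $\mathcal F$ unchanged. The right side of (6) becomes
$$\sup_{\phi\in\mathcal F}\frac1{2N}\sum_{t=1}^N\sigma_t(\phi_{i_t}-\phi_{i_{N+t}}),$$
where the $\sigma_t$ are independent signs. Its increments are sub-Gaussian in $N^{-1/2}\|\cdot\|_{L^2(P_{2N})}$. Hence (6) has expectation $O(N^{-1/2})$.

Sum this bound over $N=M,2M,4M,\dots$. By (2), $\sup|V^N-V_+|$ is at most the total variation distance between $P_N$ and the class distribution. This distance tends to zero in expectation, because the dataset is finite. ∎

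**Lemma 5 (calibration).** *Fix $\gamma,\beta\in(0,1)$, a price $v\le1$ with $O(1/\gamma)$ values, and $b\in[0,1]$. From $O(\gamma^{-2}\log(2/\beta))$ samples of one class, one can compute a number $b'\ge b$ and a local rule for choosing targets. With probability at least $1-\beta$, on the whole class,*
$$\mathbb E c_i(z_i)\le b',\qquad \mathbb Ev(z_i)-2(b'-b)\ge V(v,b)-4\gamma .$$
*The rule uses $O(1/\gamma)$ oracle calls per example.*

*Proof.* For $0<\lambda<\infty$, call a target *efficient* if it maximizes $v(z)-\lambda c_i(z)$. For $\lambda=\infty$, use the most valuable free targets. For $\lambda=0$, use the cheapest among the most valuable targets of finite cost.

The rule $(\lambda,q)$ chooses a most valuable efficient target with probability $q$, and a least valuable one otherwise. It only needs the costs at the endpoints of the steps of $v$. These rules have two properties.

- Under any distribution of examples, such a rule has the least cost among plans with at least its value. For $0<\lambda<\infty$, this holds because it maximizes value minus $\lambda$ times cost. The two endpoints are immediate.
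- On the sample, their values fill the interval from $\widehat U(v,0)$ to the largest attainable value. Indeed, decreasing $\lambda$ traces each example's upper concave envelope of value against cost, and $q$ interpolates across the jumps.

The smallest efficient value, the largest efficient value and $\phi_i(v,\lambda)$ are all nonincreasing functions of $\lambda$ with values in $[0,1]$. For any such function $f_i(\lambda)$, the sets $\{(i,\xi):\xi<f_i(\lambda)\}$ form a chain. Apply the bound for chains with $\xi$ uniform on $[0,1]$, and average over $\xi$ by Jensen's inequality.

Bounded differences then show that, with probability $1-\beta$, all three sample means are accurate within $\gamma$, uniformly in $\lambda$. On this event the value of every rule is estimated within $\gamma$. By (1), we also have $|\widehat U(v,\cdot)-U(v,\cdot)|\le\gamma$.

Choose $b'$ attaining $\widehat V(v,b)$ in (2). If $\widehat U(v,b')-2\gamma\le\widehat U(v,0)$, use the free rule $\lambda=\infty$.

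Otherwise use a rule of sample value $\widehat U(v,b')-2\gamma$. Its true value is at most $\widehat U(v,b')-\gamma\le U(v,b')$. By the first property, its true cost is at most $b'$.

In both cases the true value is at least $\widehat U(v,b')-3\gamma$. Since $\widehat V(v,b)\ge V(v,b)-\gamma$, the claim follows. ∎

### A.3 Proof of Theorem 1

Consider a round with $R^*\le r$. Take an optimal plan with negative target distribution $\nu^*$ and positive cost $b^*$. Choose a grid budget $b\in[b^*,b^*+\tau]$.

The price $v=v_{\nu^*}/r$ is bounded by $1/r$ and satisfies $U_+(v,b)\ge R^*/r$. Lemma 3 supplies a listed $w\le v$ with $U_+(w,b)\ge R^*/r-9\tau$. The target distribution $\mu$ of its best response therefore satisfies
$$\ell(\mu,\nu^*)/r=\mathbb E_\mu v\ge\mathbb E_\mu w\ge R^*/r-9\tau .$$

The optimal negative plan costs at most $1-b^*\le1+\tau-b$, so it is available to the algorithm. The rounded negative price lies between $(1-\tau)u_\mu/r-\tau$ and $u_\mu/r$. The combined plan thus has risk at least $R^*-11\tau r$. After thinning, it is feasible and has risk at least $R^*-13\tau r$.

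If the algorithm continues, then $R^*<r/4+13\tau r\le r/2$. The condition $R^*\le r$ is therefore preserved. At termination, either $r\le4R^*$ or $r\le\eta$. The error is then at most $13\tau r\le\epsilon r/4\le\epsilon\bar R$.

Every round has $r\ge\bar R/2$, so there are $(2/\bar R)^{O(1/\epsilon)}$ candidates in total. Decoding and rounding use binary search over the levels. A best response is found by sorting the slopes of the examples' concave envelopes. With $m=|T_\tau|$, each candidate costs $\mathrm{poly}(m)\,n\log(nQ)$ operations. This proves the running time. ∎

### A.4 Proof of Theorem 2

We may first reduce to finitely many perturbations. There are finitely many possible batches. For each of them, and for the dataset, choose an attack within $\gamma$ of optimal. Restrict each example to itself and the points that these attacks use for it. Every worst-case risk changes by at most $\gamma$, and $\gamma$ can be sent to zero. The restricted problem satisfies Assumption 1.

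For all $\mu$ and $b$, the definition of $\Psi$ gives
$$\widehat\Psi(\mu,b)\le\Psi(\mu,b)+\Delta_++\Delta_- .\tag{7}$$
By Proposition 1, $\widehat R^*\le R^*+\Delta_++\Delta_-$. Lemma 4 and bounded differences control this side.

For the other side, draw a target for each sampled example from an optimal plan on the dataset. Within one class, let $\gamma_1$ be the largest error of the empirical distribution function of the targets. Let $\gamma_2$ be the corresponding error for their costs.

Move the most expensive $\gamma_2$ fraction of the sample to the free target, splitting one example if necessary. The remaining cost is
$$\int_0^\infty\big(\widehat\Pr(c>t)-\gamma_2\big)_+dt\le\int_0^\infty\Pr(c>t)\,dt .$$
Doing this in both classes therefore gives a feasible batch plan.

Each target distribution function differs from the optimal one by at most $\gamma_1+\gamma_2$. Integrating a monotone function with values in $[0,1]$ incurs at most the same error. Hence $R^*-\widehat R^*$ is at most the sum of four empirical distribution function errors. The bound for chains and bounded differences finish the proof. ∎

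### A.5 Proof of Theorem 3

Let $\gamma$ be a sufficiently small constant multiple of $\epsilon$. Each step below uses $O(\gamma^{-2}\log(2/\beta))$ fresh examples and fails with probability at most $\beta/4$.

1. Run Algorithm 1 on a batch, with additive accuracy $\gamma$. Let $\mu$ and $b$ be the positive target distribution and positive cost of its output. By (3), $\widehat\Psi(\mu,b)\ge\widehat R^*-\gamma$. Then (7), Lemma 4 and Theorem 2 give $\Psi(\mu,b)\ge R^*-O(\gamma)$.
2. Round $u_\mu$ down to multiples of $\gamma$, and apply Lemma 5 to the negatives with budget $1-b$. This gives a rule and a cost bound $b_-$. Let $\nu$ be the rule's target distribution on the whole class.
3. Apply that rule to fresh negatives, and let $\widehat\nu$ be their empirical target distribution. The bound for chains and monotonicity of $\ell$ give $\|v_{\widehat\nu}-v_\nu\|_\infty\le\gamma$.
4. Round $v_{\widehat\nu}$ down to multiples of $\gamma$, and apply Lemma 5 to the positives with budget $b$. This gives a rule and a cost bound $b_+$.

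Changing a price uniformly by at most $\gamma$ changes $V$, and the value of any plan, by at most $\gamma$. The two rules therefore satisfy Lemma 1 with error $O(\gamma)$.

Thin them by $b_++b_-$ and execute the targets with the oracle. The result is a feasible local rule of risk at least $R^*-O(\gamma)\ge R^*-\epsilon$. The running time is dominated by Step 1. ∎

### A.6 Proof of Theorem 4

The set of feasible attacks does not depend on $\theta$. Thus $R^*(\theta)+\frac\Lambda2\|\theta\|^2$ is a supremum of convex functions and is convex.

Condition on $\theta=\theta_t$, and let $\bar\theta$ attain $\Phi(\theta)$. Then $\nabla\Phi(\theta)=2\Lambda(\theta-\bar\theta)$. Strong convexity of the proximal objective gives
$$R^*(\bar\theta)-R^*(\theta)\le-\tfrac{3\Lambda}2\|\bar\theta-\theta\|^2 .$$

Let $F$ be the risk of the frozen batch attack. We have $F(\bar\theta)\le\widehat R^*(\bar\theta)$ and $F(\theta)\ge\widehat R^*(\theta)-\delta$. Both $\theta$ and $\bar\theta$ are fixed before the batch is drawn, so Theorem 2 applies to them. With $\zeta=\delta+2C/\sqrt M$, smoothness gives
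$$\mathbb E\langle\nabla F(\theta),\bar\theta-\theta\rangle\le R^*(\bar\theta)-R^*(\theta)+\tfrac\Lambda2\|\bar\theta-\theta\|^2+\zeta\le-\Lambda\|\bar\theta-\theta\|^2+\zeta .$$

Let $\alpha$ be the step size. Using $\bar\theta$ as a candidate in the definition of $\Phi(\theta_{t+1})$, we obtain
$$\mathbb E\Phi(\theta_{t+1})\le\Phi(\theta_t)-\tfrac\alpha2\|\nabla\Phi(\theta_t)\|^2+2\Lambda\alpha\zeta+\Lambda\alpha^2G^2 .$$
Sum over $t$ and use $0\le\Phi\le1$. The average squared gradient is at most $2/(\alpha T)+2\Lambda\alpha G^2+4\Lambda\zeta$. Substituting $\alpha=1/(G\sqrt{\Lambda T})$ proves the theorem. ∎

### A.7 Proof of Theorem 5

**(a)** Take a loopless multigraph with vertices $1,\dots,N$, with $m$ edges and no isolated vertices. Thus $N\le2m$. Create the following examples.

| Example | Class | Clean score | Alternative score | Cost of switching |
|---|---|---|---|---|
| Vertex $a$ | negative | $a-\frac14$ | $a+\frac14$ | $\deg(a)/2$ |
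| Edge $\{a,b\}$ with $a<b$ | positive | $b$ | $a$ | $b-a$ |
| Each of $m$ fillers | positive | $N+1$ | $0$ | $N$ |

Set the total budget to $B=mN$, so that $\rho=B/n$.

Place example $j$ at $x_j=8mj$, and let $\kappa_j\in(0,2m]$ be its switching cost. Define $h$ to equal its clean score on $[x_j-4m,x_j+\kappa_j)$ and its alternative score on $[x_j+\kappa_j,x_j+4m)$. Extend $h$ constantly beyond the first and last of these cells.

For an attack, let $A$ be the expected number of misranked pairs, with ties counted as one half. Let $S$ be its total cost. We bound $A-S$.

Moving a unit of mass outside its own cell costs at least $4m$ and changes $A$ by at most $2m$. Returning that mass to its origin cannot decrease $A-S$. Within a cell, it is enough either to stay or to move exactly to $x_j+\kappa_j$.

Let $y_a$ and $\xi_e$ be the switching probabilities of vertex $a$ and edge $e$. A positive example with score $a\in\{1,\dots,N\}$ lies below $N-a+y_a$ negatives in expectation. A switched filler gains exactly its cost $N$. With $K=\sum_{e=\{a<b\}}(N-b)$, it follows that
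$$A-S=K+\sum_{e=\{a<b\}}\big(\xi_e-\tfrac12\big)(y_a-y_b)\le K+\tfrac12\sum_{e=\{a<b\}}|y_a-y_b|\le K+\tfrac12\,\mathrm{MaxCut}.$$
The last step holds because a convex function on $[0,1]^N$ attains its maximum at a vertex.

For equality, let $y$ indicate a maximum cut and put $\xi_e=\mathbb I[y_a>y_b]$. This costs at most $m(N-1)+m=B$. The fillers can absorb the remaining budget exactly. Hence
$$R^*=\frac{K+B+\frac12\mathrm{MaxCut}}{2mN}.$$

An estimate of $R^*$ within $\epsilon$ therefore estimates the maximum cut within $4mN\epsilon\le8m^2\epsilon$. Taking $\epsilon<1/(16m^2)$ recovers it exactly, which proves the first two claims.

The standard reduction from Max-3SAT to Max-Cut on multigraphs, through not-all-equal satisfiability, has linear size and preserves a constant gap (Papadimitriou and Yannakakis, 1991). Under Gap-ETH, there is thus a constant $\gamma'>0$ such that the maximum cut cannot be estimated within $\gamma'm$ in time $2^{o(m)}$. Taking $\epsilon=\gamma'/(8m)$ proves the last claim.

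**(b)** Let all negatives have score $1/2$ and be immovable. Let the positives be copies of two inputs, both with score $1$. The first is immovable. The second can reach score $0$ at normalized cost $4$, and its frequency is $q\ge1/2$. Then $R^*=1/4$.

A local rule is determined by the probability $f$ with which it moves the second input. It is feasible and within $\epsilon$ of optimal only if
$$\tfrac14-\epsilon\le fq\le\tfrac14 .$$
For $q=1/2$, this requires $f\ge1/2-2\epsilon$. For a rational $q\in[1/2+4\epsilon,\,1/2+5\epsilon]$, it requires $f\le1/(2+16\epsilon)<1/2-2\epsilon$.

The two datasets can be given the same class sizes, model and cost. The algorithm must therefore distinguish two Bernoulli distributions whose Kullback–Leibler divergence is $O(\epsilon^2)$, with error at most $\beta$ under each. This requires $\Omega(\epsilon^{-2}\log(1/\beta))$ positive examples. Exchanging the classes and reversing the scores gives the same bound for the negatives. ∎
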